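\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Pw}{\mathcal{P}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Upper bounds on peak detection power at every threshold under a variogram condition on the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability that a signal plus unit-variance Gaussian noise has a peak above a threshold, boundary peaks included. The noise correlation is assumed to be at least $\exp(-\varrho^2/2)$ for some variogram $\varrho^2$. We prove that the high-threshold formula of Pickands and of H\"usler and Reiss, applied to the density of the highest peak and then integrated, is an upper bound at every threshold. The domain and the dimension are arbitrary, the mean is any function bounded above, and no smoothness is needed. When the correlation equals $\exp(-\varrho^2/2)$ and the domain is finite, the convergence of the density to its high-threshold limit is monotone. The proof rests on a variation formula for the Gaussian surface area of a polyhedron.

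For subsets of a fixed cube and power variograms that match the noise at short distances, the bounds have vanishing relative error for large thresholds, small domains and sharp signals, uniformly in the domain and the mean. Explicit formulas are given for smooth noise, lattice data and non-differentiable noise.
\end{abstract}

\noindent{\bf Keywords:} Power calculations, peak detection, Gaussian comparison inequality, Pickands constant, Wills functional.

\section{Introduction}

A peak detection procedure reports a signal when an image of test statistics has a local maximum above a threshold $u$. To calibrate the procedure and to plan a study, one needs the probability of this event with and without a signal. Write the image as $X=Z+\theta$, where $Z$ is standardized Gaussian noise on a domain $D$ and $\theta$ is the standardized mean. If peaks on the boundary of $D$ are counted, the two quantities are
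\begin{align*}
\text{Type I error: }&\ \P[\sup\nolimits_D Z>u],\\
\text{Power: }&\ \P[\sup\nolimits_D (Z+\theta)>u].
\end{align*}
Apart from a few special processes, neither is known exactly.

Zhao, Cheng and Schwartzman \cite{ZCS} bound the probability of an interior peak above $u$ by the expected number $\E[M_u]$ of such peaks. They show that this is accurate for small domains, large thresholds and sharp signals. The method needs twice differentiable noise and mean. Beyond dimension one, the formulas are explicit for isotropic noise and a rotationally symmetric paraboloid in dimensions two and three. Real signals have irregular shapes, real domains are sets of voxels, and real noise may be rough. One would like a single formula that covers these cases, is a true bound at the threshold in use, and is exact in the limits.

Existing results supply parts of this. The theory of Pickands \cite{Pickands} and Piterbarg \cite{Piterbarg} gives exact asymptotics as $u\to\infty$ for rough and smooth noise. Uniform versions are in \cite{DHL}, the finite-dimensional counterpart is in \cite{HR}, and smooth non-centered fields are treated in \cite{SW,Cheng16}. These results do not give the sign of the error at a fixed threshold. General inequalities for the tail \cite{AT,Talagrand,Piterbarg} and the density \cite{CCK,Vij} of the maximum hold at fixed thresholds, but they lose constants or growing factors. Kac--Rice bounds \cite{AW} are very accurate but require smoothness. On a lattice one can count discrete local maxima \cite{TWG}, but for rough noise their expected number diverges as the lattice is refined \cite{CG}.

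In this article we show that the high-threshold limit is itself a bound. Let $Y$ be a centered Gaussian field with variogram $\varrho^2$, and suppose that the noise correlation is at least $\exp(-\varrho^2/2)$. In the null case the result reads
\begin{equation}\label{eq:intro}
\P[\sup\nolimits_D Z>u]\le\int_u^\infty\phi(x)\,\E\Big[\sup_{s\in D}e^{xY(s)-x^2\Var Y(s)/2}\Big]dx\qquad\text{for all }u\ge0,
\end{equation}
where $\phi$ is the standard Gaussian density. For the correlation $\exp(-\|s-t\|^\alpha)$ on a cube, the right side is asymptotic to Pickands' formula, with its exact constant. Theorem \ref{thm:power} gives two versions of \eqref{eq:intro} for a general mean. Theorem \ref{thm:sharp} shows, for power variograms that match the noise locally, that the resulting bound is exact in the three scenarios of \cite{ZCS}, uniformly over all means and all subsets of a fixed cube. At a fixed threshold our results are upper bounds only.

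The main step is a comparison inequality for the \emph{density} of the maximum. As in Slepian's inequality \cite{Slepian}, we interpolate the correlations, but we raise the threshold at the same time. The derivative of the density then has one term for each pair of points and one for each triple. The triple term is governed by the area of a spherical triangle, and along a suitable path both terms have a sign. The expectation in \eqref{eq:intro} is the Wills functional of convex geometry \cite{Vitale}, and also the exponent function of a Brown--Resnick process \cite{KSH}. The closest comparison theorem we know is that of Mourtada \cite{Mourtada}, which compares two Wills functionals with each other; see Section \ref{sec:condition}.

Section \ref{sec:bounds} contains the setup, the bounds and their accuracy. Section \ref{sec:explicit} evaluates them for smooth noise, lattices and rough noise. Section \ref{sec:discussion} discusses the assumptions and limitations.

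\section{Power bounds}\label{sec:bounds}

\subsection{Setup}

Let $D\subset\R^N$ be any non-empty set and let $Z$ be a centered unit-variance Gaussian field on $D$ with correlation $r(s,t)$. Let $\theta:D\to\R$ satisfy $\theta_0=\sup_D\theta<\infty$. Put
\[
X^*=\sup_{s\in D}\{Z(s)+\theta(s)\},\qquad \Pw(u)=\P[X^*>u].
\]
Suprema of random variables are essential suprema, that is, increasing limits of maxima over finite subsets. For continuous $Z$ this is the ordinary supremum. If $M_u$ counts interior local maxima above $u$, then $\P[M_u\ge1]\le\Pw(u)$. We write $\Phi$ for the standard Gaussian distribution function, $\Psi=1-\Phi$ and $x_+=\max(x,0)$.

Let $Y$ be a centered Gaussian field on $D$ such that $\varrho(s,t)^2=\Var(Y(s)-Y(t))$ is positive for $s\ne t$.

\begin{assumption}\label{as:1}
$r(s,t)\ge\exp(-\varrho(s,t)^2/2)$ for all $s,t\in D$.
\end{assumption}

Stationarity is not required. Equality holds for $r=\exp(-\|s-t\|^\alpha/2)$, $0<\alpha\le2$, with $Y$ a fractional Brownian field. The case $\alpha=2$ is white noise smoothed by a Gaussian kernel. By Jensen's inequality, the assumption also holds with $\varrho=\|s-t\|$ for every mixture
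\begin{equation}\label{eq:mix}
r(s,t)=\int_0^\infty e^{-a\|s-t\|^2/2}\,\nu(da),
\end{equation}
where $\nu$ is a probability measure with mean one. Up to the unit of length, this includes the differentiable Mat\'ern and the rational quadratic correlations.

For $f:D\to[0,\infty)$ and $\lambda\ge0$, define
\begin{equation}\label{eq:W}
W_\lambda(f)=\E\Big[\sup_{s\in D}f(s)\,e^{\lambda Y(s)-\lambda^2\Var Y(s)/2}\Big].
\end{equation}
For a set $A$ we write $W_\lambda(A)=W_\lambda(\mathbf 1_A)$, so $W_\lambda(\emptyset)=0$. Clearly $W_\lambda$ is monotone, subadditive and positively homogeneous in $f$.

\begin{lemma}\label{lem:W}
$W_\lambda(f)$ depends on $Y$ only through $\varrho$. It is nondecreasing in $\lambda$, and $W_0(f)=\sup f$. If $D=\{s_1,\dots,s_n\}$, $f>0$ and $\lambda>0$, then
\begin{equation}\label{eq:tilt}
W_\lambda(f)=\sum_i f_i\,\P\big[\lambda(Y_j-Y_i)-\lambda^2\varrho_{ij}^2/2\le\log(f_i/f_j)\text{ for all }j\ne i\big].
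\end{equation}
\end{lemma}

\begin{proof}
Split \eqref{eq:W} according to the maximizing index $i$, which is almost surely unique. Changing measure by $e^{\lambda Y_i-\lambda^2\Var Y_i/2}$ adds $\lambda\Cov(Y_i,Y_j)$ to $Y_j$. This gives \eqref{eq:tilt}, and hence the first claim. For the second, write $\sqrt{\lambda^2+\mu^2}\,Y$ as $\lambda Y+\mu Y'$ in distribution, with $Y'$ an independent copy. Moving the expectation over $Y'$ inside the supremum gives $W_{\sqrt{\lambda^2+\mu^2}}\ge W_\lambda$.
\end{proof}

We use three standard facts about Gaussian vectors; see \cite{Slepian} and \cite[Chapter 2]{AT}.
\begin{itemize}
\item \emph{Slepian's inequality.} For centered unit-variance $Z$ and any $b$, the probability $\P[Z_i\le b_i\text{ for all }i]$ does not decrease when the correlations increase.
\item \emph{Sudakov--Fernique inequality.} With the means fixed, the expected maximum does not decrease when the variances of all increments increase.
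\item \emph{Concentration.} If $V$ is the maximum of a vector with variances at most $\sigma^2$, then $\E e^{a(V-\E V)}\le e^{a^2\sigma^2/2}$ and $\P[V>\E V+a]\le e^{-a^2/(2\sigma^2)}$ for $a\ge0$.
\end{itemize}

\subsection{A variation formula}

Let $(Z_1,\dots,Z_n)$ have a nonsingular correlation matrix $R=(r_{ij})$, and let $G(b,R)=\P[Z_i\le b_i\text{ for all }i]$. Write $\partial_i=\partial/\partial b_i$. For \emph{distinct} indices put $G_i=\partial_iG$, $G_{ij}=\partial_i\partial_jG$ and $G_{ijk}=\partial_i\partial_j\partial_kG$. Each is an integral of the joint density over the remaining coordinates, so each is nonnegative. Define
\begin{equation}\label{eq:S}
S(b,R)=\sum_iG_i=\sum_i\phi(b_i)\,\P[Z_j-r_{ij}Z_i\le b_j-r_{ij}b_i\text{ for all }j\ne i].
\end{equation}
The density of $\max_i(Z_i+\theta_i)$ at $x$ is $S(x-\theta,R)$.

\begin{prop}\label{prop:var}
Let $(b(\tau),R(\tau))$ be a differentiable path such that $b_i\dot b_i=c$ does not depend on $i$. Then
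\[
\dot S+cS=\sum_{i<j}A_{ij}G_{ij}+\sum_{i<j<k}B_{ijk}G_{ijk},
\]
where
\[
A_{ij}=(1-r_{ij})(\dot b_i+\dot b_j)-\frac{(b_i+b_j)\dot r_{ij}}{1+r_{ij}},\qquad
B_{ijk}=\sum_{\rm cyc}\frac{\dot r_{ij}}{1+r_{ij}}\,(1+r_{ij}-r_{ik}-r_{jk}),
\]
and the last sum runs over the three cyclic permutations of $(i,j,k)$.
\end{prop}

\begin{proof}
The joint density $q$ satisfies $\sum_kr_{ik}\,\partial q/\partial z_k=-z_iq$. Integrating over the remaining coordinates gives
\begin{equation}\label{eq:stein}
\sum_kr_{ik}\partial_kG_i=-b_iG_i,\qquad\sum_kr_{ik}\partial_kG_{ij}=-b_iG_{ij}.
\end{equation}
Since $\partial_iS=\sum_k\partial_kG_i$, the first identity yields
\begin{equation}\label{eq:db}
\partial_iS=-b_iG_i+\sum_{j\ne i}(1-r_{ij})G_{ij}.
\end{equation}
Plackett's identity \cite{Plackett} states that $\partial G/\partial r_{ij}=G_{ij}$. Hence $\partial S/\partial r_{ij}=\sum_k\partial_kG_{ij}$. Adding the second identity in \eqref{eq:stein} to its version with $i$ and $j$ exchanged gives
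\[
(1+r_{ij})(\partial_i+\partial_j)G_{ij}=-(b_i+b_j)G_{ij}-\sum_{k\ne i,j}(r_{ik}+r_{jk})G_{ijk}.
\]
Therefore
\begin{equation}\label{eq:dr}
\frac{\partial S}{\partial r_{ij}}=-\frac{b_i+b_j}{1+r_{ij}}\,G_{ij}+\sum_{k\ne i,j}\frac{1+r_{ij}-r_{ik}-r_{jk}}{1+r_{ij}}\,G_{ijk}.
\end{equation}
The result follows from \eqref{eq:db}, \eqref{eq:dr} and the chain rule.
\end{proof}

The coefficients have a geometric meaning, although the proofs do not use it. Write $r_{ij}=\langle e_i,e_j\rangle=\cos\omega_{ij}$ with unit vectors $e_i$. Then $S$ is the Gaussian surface area of the polyhedron $\{y:\langle y,e_i\rangle\le b_i\text{ for all }i\}$. Let $\Delta$ be the Gram determinant of $e_i,e_j,e_k$, and let $\Omega$ be the area of the spherical triangle they span. Differentiating the classical formula $\tan(\Omega/2)=\sqrt\Delta/(1+r_{ij}+r_{ik}+r_{jk})$ gives the second of the identities
\[
A_{ij}=\sin\omega_{ij}\,\frac{d}{d\tau}\Big[(b_i+b_j)\tan\frac{\omega_{ij}}2\Big],\qquad B_{ijk}=-\sqrt\Delta\,\frac{d\Omega}{d\tau}.
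\]
So the normalized surface area increases when the lengths $(b_i+b_j)\tan(\omega_{ij}/2)$ grow and the spherical triangles lose area.

\subsection{The density of the highest peak}

\begin{thm}\label{thm:density}
Suppose $r=\exp(-\varrho^2/2)$.

(i) Let $D=\{s_1,\dots,s_n\}$ and $0<b_i\le\lambda$. For $\tau\ge1$ put
\[
b_i(\tau)=\sqrt{b_i^2+(\tau-1)\lambda^2},\qquad r_{ij}(\tau)=r_{ij}^{1/\tau}.
\]
Then $e^{(\tau-1)\lambda^2/2}S(b(\tau),R(\tau))$ is nondecreasing in $\tau$ and converges to $W_\lambda(\phi(b))$. In particular,
\begin{equation}\label{eq:main}
S(b,R)\le W_\lambda(\phi(b)).
\end{equation}

(ii) Let $D$ be any set with $\E\sup_DY<\infty$, and let $\theta\ge\theta_*$ for a constant $\theta_*$. Then $X^*$ has a density $p$ satisfying
\begin{equation}\label{eq:dens}
p(x)\le W_{(x-\theta_*)_+}\big(\phi((x-\theta)_+)\big),\qquad x\in\R.
\end{equation}
If $\theta=0$, then also
\begin{equation}\label{eq:dens0}
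p(x)\le\phi(x)\,W_{x_+}(D),\qquad x\in\R.
\end{equation}
\end{thm}

\begin{proof}
(i) The matrix $R(\tau)$ is a Gaussian kernel evaluated at the distinct points $Y_i$ of a Hilbert space, so it is positive definite. Proposition \ref{prop:var} applies with $c=\lambda^2/2$. At time $\tau$, put
\[
z_{ij}=\frac{\varrho_{ij}^2}{2\tau},\qquad d_{ij}=1-r_{ij}(\tau),\qquad\sigma_{ij}=\frac{z_{ij}}{\sinh z_{ij}}\in(0,1).
\]
From $r=e^{-z}$ we get $\dot r=zr/\tau$ and $1-r^2=2r\sinh z$. Hence
\[
\frac{\dot r_{ij}}{1+r_{ij}}=\frac{\sigma_{ij}d_{ij}}{2\tau}.
\]
Since $b_i(\tau)^2\le\tau\lambda^2$, we have $\dot b_i=\lambda^2/(2b_i(\tau))\ge b_i(\tau)/(2\tau)$. Thus
\[
2\tau A_{ij}\ge(b_i(\tau)+b_j(\tau))\,d_{ij}(1-\sigma_{ij})\ge0.
\]

For a triple,
\[
2\tau B_{ijk}=\sum_{\rm cyc}\sigma_{ij}\,d_{ij}(d_{ik}+d_{jk}-d_{ij}).
\]
Only the term belonging to the largest $d$ can be negative. That term has the smallest weight $\sigma_{\min}$, because $d$ increases with $z$ while $\sigma$ decreases. Therefore
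\[
2\tau B_{ijk}\ge\sigma_{\min}\sum_{\rm cyc}d_{ij}(d_{ik}+d_{jk}-d_{ij}).
\]
The numbers $\sqrt{2d_{ij}}$ are the $L^2$ distances between three random variables, so they are the sides of a Euclidean triangle. By Heron's formula, the last sum is four times its squared area. Hence $B_{ijk}\ge0$, which proves monotonicity.

It remains to identify the limit. Note that $e^{(\tau-1)\lambda^2/2}\phi(b_i(\tau))=\phi(b_i)$. Multiply the inequalities in \eqref{eq:S} by $\sqrt\tau$. As $\tau\to\infty$, the covariances of the left sides satisfy
\[
\tau\{r_{jk}(\tau)-r_{ij}(\tau)r_{ik}(\tau)\}\to\tfrac12(\varrho_{ij}^2+\varrho_{ik}^2-\varrho_{jk}^2)=\Cov(Y_j-Y_i,Y_k-Y_i),
\]
and the right sides satisfy
\[
\sqrt\tau\{b_j(\tau)-r_{ij}(\tau)b_i(\tau)\}\to\frac{b_j^2-b_i^2}{2\lambda}+\frac{\lambda\varrho_{ij}^2}2.
\]
Each $Y_j-Y_i$ has positive variance, so the probabilities converge. The limit of the sum is \eqref{eq:tilt} with $f_i=\phi(b_i)$. This is the limit found by H\"usler and Reiss \cite{HR}.

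(ii) First let $D$ be finite. By continuity, \eqref{eq:main} holds for $0\le b_i\le\lambda$. By \eqref{eq:db}, $\partial_iS\ge0$ wherever $b_i\le0$. Hence $S(b,R)\le S(b_+,R)$ for every $b$, and \eqref{eq:dens} follows. If $\theta=0$, this is \eqref{eq:dens0} for $x\ge0$. By \eqref{eq:S}, $p/\phi$ is then nondecreasing, so $p(x)/\phi(x)\le p(0)/\phi(0)\le1$ for $x<0$.

For general $D$, note that $\E(Z(s)-Z(t))^2\le\varrho(s,t)^2$. So $X^*$ is finite by the Sudakov--Fernique inequality. The right sides of \eqref{eq:dens} and \eqref{eq:dens0} are locally bounded by concentration, and they only decrease when $D$ is replaced by a subset. Take maxima $X_n^*\uparrow X^*$ over finite subsets. For every open set $J$ we have $\P[X^*\in J]\le\liminf\P[X_n^*\in J]$, which is at most the integral of the bound over $J$. This gives the existence of $p$ and both inequalities.
\end{proof}

\subsection{Bounds at every threshold}

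We give two bounds on power. The first uses the mean as a weight in $W$, after truncating it from below at a freely chosen constant $\theta_*$. The second uses only the superlevel sets of the mean. Define
\begin{align}
U_1(u)&=\int_u^\infty W_{(x-\theta_*)_+}\big(\phi((x-\max(\theta,\theta_*))_+)\big)\,dx,\label{eq:U1}\\
U_2(u)&=\int_{-\infty}^\infty\phi(x)\,W_{x_+}\big(\{s\in D:\theta(s)\ge u-x\}\big)\,dx.\label{eq:U2}
\end{align}
When $\theta=\theta_*=0$ and $u\ge0$, both equal the right side of \eqref{eq:intro}.

\begin{thm}\label{thm:power}
Under Assumption \ref{as:1}, for every domain $D$, every mean $\theta$ bounded above and all $u,\theta_*\in\R$,
\[
\Pw(u)\le\min\{U_1(u),U_2(u)\}.
\]
\end{thm}

\begin{proof}
Both bounds increase with $D$, so we may assume that $D$ is finite. By Slepian's inequality we may assume $r=\exp(-\varrho^2/2)$. Replacing $\theta$ by $\max(\theta,\theta_*)$ can only increase the power, and integrating \eqref{eq:dens} then gives $U_1$.

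For $U_2$, let $x_1<\dots<x_l$ be the values taken by $u-\theta$, and put $x_{l+1}=\infty$. Let $D_k=\{u-\theta\le x_k\}$ and $Z_k^*=\max_{D_k}Z$. If $X^*>u$, then $Z_k^*>x_k$ for some $k$. For the largest such $k$ we also have $Z_k^*\le x_{k+1}$. Indeed, this is trivial if $k=l$, and otherwise $Z_k^*\le Z_{k+1}^*\le x_{k+1}$. By \eqref{eq:dens0},
\[
\Pw(u)\le\sum_k\P[x_k<Z_k^*\le x_{k+1}]\le\sum_k\int_{x_k}^{x_{k+1}}\phi(x)W_{x_+}(D_k)\,dx=U_2(u).\qedhere
\]
\end{proof}

\subsection{Large threshold, small domain and sharp signal}

For the bounds to be accurate, the variogram must match the noise at short distances.

\begin{assumption}\label{as:2}
$Z$ is defined on a fixed closed cube $K$ and satisfies Assumption \ref{as:1} there with $\varrho(s,t)^2=\|s-t\|^\alpha$, $0<\alpha\le2$. Moreover $r(s,t)<1$ for $s\ne t$, and $1-r\ge\varrho^2/2-C\varrho^{2+\gamma}$ for some $C>0$ and $0<\gamma\le2$.
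\end{assumption}

This holds for $r=\exp(-\|s-t\|^\alpha/2)$, and for \eqref{eq:mix} when $\nu$ has a second moment. For $D\subset K$ define
\[
\beta=u-\theta_0,\qquad m=\E\sup_D(Y+\theta-\theta_0)\ge0.
\]
A large threshold means $\beta\to\infty$. The other two scenarios both give $m\to0$. This is clear when the diameter of $D$ tends to zero. It follows from dominated convergence when $\theta=\theta_0+ah$ and $a\to\infty$, where $h$ is continuous on a compact $D$ and attains its maximum $0$ at a single point.

Let $U=\min\{1,U_1,U_2\}$ with $\theta_*=\theta_0-1$, and define the simpler approximation
\begin{equation}\label{eq:Pi}
\Pi(u)=\Psi(\beta)\,W_{\beta_+}\big(e^{\beta_+(\theta-\theta_0)}\big).
\end{equation}

\begin{thm}\label{thm:sharp}
Let Assumption \ref{as:2} hold. Along any sequence of triples $(D,\theta,u)$ with $D\subset K$ such that $\beta\to\infty$ or $m\to0$,
\[
U(u)/\Pw(u)\to1\qquad\text{and}\qquad\Pi(u)/\Pw(u)\to1.
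\]
\end{thm}

The sequence is arbitrary, so the convergence is uniform, and no regularity of $D$ or $\theta$ is involved. When $m\to0$, the relative error vanishes over the whole power curve. Steps 1 and 2 below adapt the double sum method \cite{Pickands,Piterbarg}, with a randomly shifted grid taking the place of regularity.

\begin{proof}
The constants $C,c_1,c_2>0$ below do not depend on $(D,\theta,u)$. By self-similarity, if $A$ has $\varrho$-diameter at most $\delta$ and $s_1\in A$, then $\E\sup_A|Y-Y(s_1)|\le C\delta$. Concentration then gives the first of the bounds
\begin{equation}\label{eq:poly}
W_\lambda(A)\le e^{C\lambda\delta+\lambda^2\delta^2/2},\qquad W_\lambda(K)\le C(1+\lambda)^{2N/\alpha}.
\end{equation}
The second follows by covering $K$ with sets of $\varrho$-diameter $1/(1+\lambda)$.

In Steps 1--3, let $\beta\to\infty$ and $b=u-\theta\ge\beta$. Fix $a\ge0$ and put
\[
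\lambda=\beta+a,\qquad\varepsilon=\gamma/20,\qquad\delta=\beta^{-1+4\varepsilon},\qquad g=\beta^{-1+3\varepsilon}.
\]
Then $\beta^2\delta^4\le\beta^2\delta^{2+\gamma}\le\beta^{-\gamma/5}\to0$.

\emph{Step 1: one small cell.} Let $A\subset\{b\le\beta+1\}$ be finite, with $\varrho$-diameter at most $\delta$. We claim that, uniformly in $A$,
\begin{equation}\label{eq:cell}
\beta\,\P[\max_A(Z-b)>0]\ge(1-o(1))\,W_\lambda(\phi(b)\mathbf 1_A)-\phi(\beta)e^{-\lambda^2\delta^2}.
\end{equation}
By Lemma \ref{lem:W} we may assume that $Y$ vanishes at a point of $A$. Then $v_s=\Var Y(s)\le\delta^2$ on $A$. For $0<c\le1$ and an independent standard Gaussian $\xi$, let
\[
\tilde Z(s)=\sqrt{1-c^2v_s}\,\xi+cY(s).
\]
This field has unit variance. Since $|\sqrt{v_s}-\sqrt{v_t}|\le\varrho(s,t)$, its increments have variance at most $c^2\varrho^2/(1-\delta^2)$. By Assumption \ref{as:2}, this is at most $2(1-r)$ on $A$ if we take $c=1-C\delta^\gamma$ with $C$ large enough. Slepian's inequality and conditioning on $Y$ give
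\[
\P[\max_A(Z-b)>0]\ge\E\max_{s\in A}\Psi(w_s),\qquad w_s=\frac{b(s)-cY(s)}{\sqrt{1-c^2v_s}}.
\]
Let $Y^*=\max_A|Y|$ and $L=4\lambda\delta^2$. Note that $cb(s)-\lambda=O(1+\beta\delta^\gamma)$. On $\{Y^*\le L\}$ we therefore have $w_s=\beta+O(1)$ and
\[
w_s^2=b(s)^2-2\lambda Y(s)+\lambda^2v_s+O(\beta\delta^2+\beta^2\delta^{2+\gamma}).
\]
On this event, then, $\beta\Psi(w_s)=(1+o(1))\,\phi(b(s))e^{\lambda Y(s)-\lambda^2v_s/2}$. The complementary event contributes to $W_\lambda(\phi(b)\mathbf 1_A)$ at most
\[
\phi(\beta)\,e^{-\lambda L}\,\E e^{2\lambda Y^*}\le\phi(\beta)e^{C\lambda\delta-2\lambda^2\delta^2}.
\]
Since $\lambda\delta\to\infty$, this proves \eqref{eq:cell}.

\emph{Step 2: adding the cells.} Let $D'\subset\{b\le\beta+1\}$ be finite and $f=\phi(b)\mathbf 1_{D'}$. Take a cubic grid of side $\ell=\delta^{2/\alpha}/\sqrt N$, and shrink each cube about its center to side $\ell-g^{2/\alpha}$. If the grid is shifted uniformly at random, each point is covered with probability $(1-g^{2/\alpha}/\ell)^N=1-o(1)$. An expected maximum is at least the maximum of the expectations. Hence, for some shift, the intersections $A$ of $D'$ with the shrunken cubes satisfy
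\[
\sum_AW_\lambda(f\mathbf 1_A)\ge W_\lambda(f\mathbf 1_{\cup A})\ge(1-o(1))W_\lambda(f).
\]
There are at most $C\beta^{2N/\alpha}$ non-empty cells, and they are at $\varrho$-distance at least $g$ from each other.

By Assumption \ref{as:2} and compactness, $2(1-r)\ge c_1\varrho^2$ on $K\times K$. For two distinct cells, the field $Z(s)+Z(t)$ on $A\times A'$ thus has variance at most $4-c_1g^2$. Its expected maximum is at most $C\delta$ by the Sudakov--Fernique inequality. By concentration, the probability that $Z$ exceeds $\beta$ in both cells is at most
\[
\exp(-\beta^2/2+C\beta\delta-c_2\beta^2g^2)=\exp(-\beta^2/2+C\beta^{4\varepsilon}-c_2\beta^{6\varepsilon}).
\]
Summed over all pairs, this is $o(\phi(\beta)/\beta)$. Bonferroni's inequality and \eqref{eq:cell} now give $\beta\Pw(u)\ge(1-o(1))W_\lambda(f)-o(\phi(\beta))$, uniformly in $D'$.

By \eqref{eq:poly}, the set $\{b>\beta+1\}$ contributes at most $\phi(\beta+1)W_\lambda(K)=o(\phi(\beta))$ to $W_\lambda(\phi(b))$. Also $W_\lambda(\phi(b))\ge\phi(\beta)$. Taking the supremum over $D'$, we obtain
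\begin{equation}\label{eq:lower}
\beta\Pw(u)\ge(1-o(1))\,W_{\beta+a}(\phi(b)).
\end{equation}

\emph{Step 3: matching the upper bound.} Let $b'=\min(b,\beta+1)$. Substituting $x=u+y$ in \eqref{eq:U1} gives
\[
U_1(u)=\int_0^\infty W_{\beta+1+y}(\phi(b'+y))\,dy\le\int_0^\infty e^{-\beta y}\,W_{\beta+1+y}(\phi(b'))\,dy.
\]
By \eqref{eq:poly}, dropping the range $y>1$ and replacing $b'$ by $b$ changes the last integral by $o(\phi(\beta)/\beta)$. With Theorem \ref{thm:power}, this yields
\begin{equation}\label{eq:upper}
\beta\Pw(u)\le\beta U_1(u)\le(1+o(1))\,W_{\beta+2}(\phi(b)).
\end{equation}
Taking $a=2$ in \eqref{eq:lower} shows that the three terms in \eqref{eq:upper} are asymptotically equal. In particular $U/\Pw\to1$.

Next apply \eqref{eq:lower} with $a=4$, and \eqref{eq:upper}, to $\tilde b=(b^2-\beta^2+(\beta-2)^2)^{1/2}$. Its infimum is $\beta-2$, and $\phi(\tilde b)$ is a constant multiple of $\phi(b)$. We obtain $W_{\beta+2}(\phi(b))\le(1+o(1))W_\beta(\phi(b))$. Since $W_\lambda$ is nondecreasing in $\lambda$, it follows that $\beta\Pw(u)\sim W_\beta(\phi(b))$. Finally,
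\[
\phi(b)=\phi(\beta)\,e^{\beta(\theta-\theta_0)}\,e^{-(\theta-\theta_0)^2/2}.
\]
The last factor is $1+o(1)$ where $\theta_0-\theta\le\beta^{-1/2}$. The rest of $D$ contributes at most $e^{-\sqrt\beta}W_\beta(K)=o(1)$ to $W_\beta(e^{\beta(\theta-\theta_0)})\ge1$. Hence $\Pi/\Pw\to1$.

\emph{Step 4: the case $m\to0$.} By passing to subsequences, we may assume that $\beta$ converges in $[-\infty,\infty]$. The limit $+\infty$ was treated above. If $\beta\to-\infty$, then $1\ge U\ge\Pw\ge\Psi(\beta)=\Pi\to1$. So let $\beta\to\beta_\infty\in\R$.

Choose $s_0\in D$ with $\theta(s_0)-\theta_0\to0$, and put
\[
V=\sup_D(Y+\theta-\theta_0)-Y(s_0),\qquad V'=X^*-\theta_0-Z(s_0).
\]
Both are at least $\theta(s_0)-\theta_0$, and $\E V'\le\E V=m$ by the Sudakov--Fernique inequality. So both tend to zero in probability, and $\Pw(u)\to\Psi(\beta_\infty)$. The second factor in \eqref{eq:Pi} lies between $1$ and $\E e^{\beta_+V}$. The latter tends to one because $V\le2\sup_K|Y|$. Thus $\Pi(u)\to\Psi(\beta_\infty)$.

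Fix $k>0$. If $\theta(s)\ge\theta_0-k$ and $s\ne s_0$, then $\P[V>1]\ge\Psi((1+k)/\varrho(s,s_0))$. So the $\varrho$-diameter of $\{\theta\ge\theta_0-k\}$ tends to zero. By \eqref{eq:poly}, the factor $W_{x_+}$ in \eqref{eq:U2} tends to one for $x>\beta_\infty$. It is eventually zero for $x<\beta_\infty$. Dominated convergence gives $U_2(u)\to\Psi(\beta_\infty)$, which completes the proof.
\end{proof}

\section{Explicit formulas}\label{sec:explicit}

\subsection{Smooth noise in any dimension}

Let $\varrho=\|s-t\|$, so that $Y(s)=\langle\xi,s\rangle$ with $\xi$ standard Gaussian in $\R^N$. Completing the square in \eqref{eq:W} gives, for $\lambda>0$,
\begin{equation}\label{eq:smooth}
W_\lambda(f)=\Big(\frac\lambda{\sqrt{2\pi}}\Big)^N\int_{\R^N}\sup_{s\in D}f(s)\,e^{-\lambda^2\|y-s\|^2/2}\,dy.
\end{equation}
So $U_1$, $U_2$ and $\Pi$ are deterministic integrals, whatever the shape of the signal. Let $V_j$ denote the $j$th intrinsic volume, with $V_j(\emptyset)=0$, and read $x_+^0$ as $1$.

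\begin{prop}\label{prop:smooth}
Let Assumption \ref{as:1} hold with $\varrho=\|s-t\|$.

(i) If the superlevel sets of $\theta$ in $D$ are bounded and convex, then for every $u\in\R$,
\[
\Pw(u)\le\sum_{j=0}^N(2\pi)^{-j/2}\int_{u-\theta_0}^\infty x_+^j\,\phi(x)\,V_j(\{\theta\ge u-x\})\,dx.
\]

(ii) If $\theta(s)=\theta_0-s^THs/2$ with $H$ positive definite, and $D$ is a Borel set containing $0$, then
\[
\Pi(u)=q\,\Psi(\beta)\det(I+\beta_+H^{-1})^{1/2},\qquad\P[\zeta\in D]\le q\le1,
\]
where $\zeta$ is centered Gaussian with covariance $H^{-1}(H+\beta_+I)^{-1}$.
\end{prop}

\begin{proof}
For bounded convex $A$, Steiner's formula turns \eqref{eq:smooth} into Hadwiger's identity $W_\lambda(A)=\sum_jV_j(A)(\lambda/\sqrt{2\pi})^j$; see \cite{Vitale}. Inserting it in \eqref{eq:U2} gives (i).

For (ii), put $\lambda=\beta_+$. Over all of $\R^N$, the supremum defining $W$ in \eqref{eq:Pi} is attained at $(H+\lambda I)^{-1}\xi$ and equals $\exp\{\lambda\xi^T(H+\lambda I)^{-1}\xi/2\}$. Its expectation is $\det(I+\lambda H^{-1})^{1/2}$. Under the measure weighted by this supremum, the maximizer has the law of $\zeta$. When the maximizer lies in $D$, the suprema over $D$ and $\R^N$ agree.
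\end{proof}

For a radially decreasing mean on a ball with the same center, the superlevel sets are balls. Part (i) is then a one-dimensional integral for every $N$, and the peak need not be approximated by a paraboloid. In part (ii), the symmetric paraboloid of \cite{ZCS} with shape parameter $\eta$ has $H=|\eta|I$. The determinant factor becomes $(1+\beta_+/|\eta|)^{N/2}$.

\subsection{Lattice data}

\begin{prop}
Let $D$ be an $n_1\times\dots\times n_N$ box in $\mathbb Z^N$ and $\theta=0$. Let $r$ have the form \eqref{eq:mix} for any probability measure $\nu$, with no moment condition. Suppose the correlation between neighboring voxels is $r_1\in(0,1)$, and put $h=\sqrt{-2\log r_1}$. Then for $u\ge0$,
\[
\Pw(u)\le\int_u^\infty\phi(x)\prod_{k=1}^N\big[1+(n_k-1)(2\Phi(hx/2)-1)\big]\,dx.
\]
\end{prop}

\begin{proof}
Distinct voxels have $\|s-t\|\ge1$, so Jensen's inequality gives $r(s,t)\ge r_1^{\|s-t\|^2}$. This is Assumption \ref{as:1} with $\varrho=h\|s-t\|$. The integral \eqref{eq:smooth} for the set $hD$ factorizes over the coordinates. In each factor, the two ends together contribute $1$, and each gap contributes $2\Phi(h\lambda/2)-1$.
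\end{proof}

This bound is always smaller than the Bonferroni bound $n_1\cdots n_N\Psi(u)$.

\subsection{Rough noise}

Let $B$ be a fractional Brownian field with $B(0)=0$ and variogram $\|s-t\|^\alpha$, $0<\alpha\le2$. Put
\[
\mathcal H_\alpha(T)=\E\sup_{s\in[0,T]^N}e^{\sqrt2B(s)-\|s\|^\alpha}.
\]
The Pickands constant is $\mathcal H_\alpha=\lim_{T\to\infty}\mathcal H_\alpha(T)/T^N\in(0,\infty)$; see \cite{Piterbarg}.

\begin{prop}
If $D=[0,T]^N$, $\theta=0$ and $r(s,t)\ge\exp(-\|s-t\|^\alpha)$, then for $u\ge0$,
\[
\Pw(u)\le\int_u^\infty\phi(x)\,\mathcal H_\alpha(Tx^{2/\alpha})\,dx.
\]
\end{prop}

\begin{proof}
Take $Y=\sqrt2B$. By self-similarity, $W_x(D)=\mathcal H_\alpha(Tx^{2/\alpha})$. Now apply Theorem \ref{thm:power}.
\end{proof}

As $u\to\infty$, the bound is asymptotic to $\mathcal H_\alpha T^Nu^{2N/\alpha}\Psi(u)$, which is Pickands' formula. For $N=\alpha=1$ it is known that $\mathcal H_1(T)=(2+T)\Phi(\sqrt{T/2})+\sqrt{T/\pi}\,e^{-T/4}$ \cite{DK}. This is at most $2+T$, since $(1+y^2)\Psi(y)\ge y\phi(y)$. So whenever $r(s,t)\ge e^{-|s-t|}$,
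\[
\P[\sup\nolimits_{[0,T]}Z>u]\le Tu\phi(u)+(T+2)\Psi(u),\qquad u\ge0.
\]

\section{Discussion}\label{sec:discussion}

\subsection{The condition on the noise}\label{sec:condition}

Assumption \ref{as:1} is close to necessary at short distances. Take two points and $\theta=0$. Then
\[
p(x)=2\phi(x)\,\Phi\Big(x\sqrt{\tfrac{1-r}{1+r}}\Big),\qquad W_x(D)=2\Phi(x\varrho/2).
\]
Hence \eqref{eq:intro} holds if and only if $r\ge(4-\varrho^2)/(4+\varrho^2)$. This differs from $e^{-\varrho^2/2}$ by $O(\varrho^6)$. In particular, Theorem \ref{thm:power} is false under the weaker increment condition $r\ge1-\varrho^2/2$.

Under that weaker condition one still has $\Pw\le2U_2$. Indeed, for finite $D$ and $\theta=0$, the ratio $Q=p/\phi$ is nondecreasing, a fact that goes back to Tsirelson \cite{Tsirelson}. For $x\ge0$ and standard Gaussian $\xi$, this gives
\[
Q(x)\le2\,\E Q(x+\xi)=2\,\E e^{xX^*-x^2/2}\le2W_x(D).
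\]
The last step is Mourtada's theorem \cite[Theorem 4.1]{Mourtada} that the Wills functional of a set does not decrease when all distances increase. The proof of Theorem \ref{thm:power} then applies as before. This argument averages over a range of thresholds, so it gives neither \eqref{eq:main} nor the monotonicity in Theorem \ref{thm:density}.

\subsection{Relation to the Kac--Rice formula}

For smooth isotropic noise on a convex domain with $\theta=0$, Proposition \ref{prop:smooth}(i) is the expected Euler characteristic \cite{AT} with each Hermite polynomial $H_j(x)$ under the integral replaced by $x^j$. The two agree when $N=1$ and differ by a factor $1+O(u^{-2})$ when $N\ge2$. In that regular setting the Kac--Rice bounds of \cite{AW} can be more accurate. The present bounds are meant for the cases where those are infinite or cannot be evaluated: rough noise, irregular domains and general signals.

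\subsection{Application to data}

Theorem \ref{thm:power} certifies the type I error of a threshold, and it can certify that a proposed sample size is too small. It does not certify that a sample size is large enough. The matching lower bounds in Theorem \ref{thm:sharp} are asymptotic, and they count boundary peaks. For a broad signal whose height is near or above the threshold, $U_1$ and $U_2$ may exceed one. We have also treated the variance and the variogram as known. Extending the comparison to $t$ fields, whose acceptance regions are not intersections of half-spaces, would need a different argument.

\begin{thebibliography}{99}
\bibitem{AT} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor. A general expression for the distribution of the maximum of a Gaussian field and the approximation of the tail. \emph{Stochastic Process. Appl.} 118, 2008.
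\bibitem{Cheng16} D. Cheng. Excursion probability of certain non-centered smooth Gaussian random fields. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{CG} D. Cheng and J. Ginos. Local maxima of discrete Gaussian processes: exact distributions and infill limits. arXiv:2610.27687, 2026.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{DHL} K. D\c{e}bicki, E. Hashorva and P. Liu. Uniform tail approximation of homogenous functionals of Gaussian fields. \emph{Adv. Appl. Probab.} 49, 2017.
\bibitem{DK} K. D\c{e}bicki and P. Kisowski. A note on upper estimates for Pickands constants. \emph{Statist. Probab. Lett.} 78, 2008.
\bibitem{HR} J. H\"usler and R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 1989.
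\bibitem{KSH} Z. Kabluchko, M. Schlather and L. de Haan. Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37, 2009.
\bibitem{Mourtada} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
\bibitem{Pickands} J. Pickands III. Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145, 1969.
\bibitem{Piterbarg} V. I. Piterbarg. \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society, 1996.
\bibitem{Plackett} R. L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 1954.
\bibitem{SW} D. O. Siegmund and K. J. Worsley. Testing for a signal with unknown location and scale in a stationary Gaussian random field. \emph{Ann. Statist.} 23, 1995.
\bibitem{Slepian} D. Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 1962.
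\bibitem{Talagrand} M. Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.} 22, 1994.
\bibitem{TWG} J. E. Taylor, K. J. Worsley and F. Gosselin. Maxima of discretely sampled random fields, with an application to `bubbles'. \emph{Biometrika} 94, 2007.
\bibitem{Tsirelson} B. S. Tsirelson. The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab. Appl.} 20, 1975.
\bibitem{Vij} S. Vijaykumar. A scale-free density bound for Gaussian maxima. arXiv:2605.29066, 2026.
\bibitem{Vitale} R. A. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.} 24, 1996.
\bibitem{ZCS} Y. Zhao, D. Cheng and A. Schwartzman. An approximation to peak detection power using Gaussian random field theory. arXiv:2301.04830, 2023.
\end{thebibliography}

\end{document}
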